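\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\dist}{dist}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\bq}{\boldsymbol{q}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bzero}{\mathbf{0}}

\title{Distance Majorization and Its Convergence: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distance majorization minimizes a loss penalized by squared distances to
closed convex sets, using only projections onto the individual sets. Chi,
Zhou, and Lange proved that, for a smooth weakly convex loss and a coercive
objective, the cluster points of the algorithm are stationary, and the
iterates converge if there are finitely many stationary points. Existing
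arguments combine regularity properties of projections with the convergence
theorems of Meyer or Ostrowski. We derive the full result from first
principles by substituting into a single inequality. The proof uses no
continuity of projections, gradients, or the algorithm map, and it never needs
to show that the steps tend to zero.
\end{abstract}

\section{Introduction}

Many estimation problems ask for the minimum of a loss $\ell(\bx)$ subject to
$\bx \in C_1 \cap \cdots \cap C_m$, where $m \ge 1$ and each
$C_i \subset \Real^p$ is nonempty, closed, and convex. The quadratic penalty
method trades the constraints for the objective
\begin{equation}
\label{eq:objective}
f_\mu(\bx) = \ell(\bx) + \frac{\mu}{2} \sum_{i=1}^m \dist(\bx,C_i)^2 ,
\end{equation}
where $\mu>0$ and distance is measured in the Euclidean norm $\|\cdot\|$. Chi,
Zhou, and Lange \cite{CZL} minimize (\ref{eq:objective}) by a
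majorization-minimization (MM) algorithm called distance majorization. Their
main theoretical result \cite[Proposition 2]{CZL} describes its convergence
for losses that need not be convex.

This note gives a shorter proof of that result, with the same hypotheses and
conclusions. We use a known inequality that compares two consecutive iterates
with an arbitrary test point. Testing at the current iterate gives descent.
Passing to a limit shows that cluster points are stationary. Testing at a
cluster point shows that one step can multiply the distance to that point by
at most a constant, and convergence follows.

Section~\ref{sec:mm} recalls the algorithm and reviews earlier proofs.
Section~\ref{sec:convergence} contains the entire argument and relies on no
cited result. The closing discussion compares the proofs and records an
extension to nonsmooth losses.

\section{The MM Principle and Distance Majorization}
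\label{sec:mm}

An MM algorithm repeatedly minimizes a surrogate that lies above the objective
and touches it at the current iterate. Write $P_C(\bx)$ for the point of $C$
nearest to $\bx$. Distance majorization builds its surrogate by freezing the
projections:
\[
g_\mu(\by \mid \bx)
 = \ell(\by) + \frac{\mu}{2} \sum_{i=1}^m \|\by - P_{C_i}(\bx)\|^2,
\qquad
\bx_{n+1} = \underset{\by}{\arg\min}\; g_\mu(\by \mid \bx_n).
\]
Throughout, $\mu$ is fixed and the starting point $\bx_0$ is arbitrary.

\subsection{Earlier Convergence Arguments}

We know of three routes to the convergence result. The original proof
\cite{CZL} shows that the surrogate is strongly convex and that the algorithm
map $\bx_n \mapsto \bx_{n+1}$ is continuous. It then applies Meyer's monotone
convergence theorem \cite{Meyer} and identifies fixed points with stationary
points. The survey \cite{LWLZ} develops this approach for general MM
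algorithms.

The second route is the shortest we have found in the literature. Razaviyayn,
Hong, and Luo \cite[Theorem 1]{RHL} obtain stationarity by passing to the
limit in $f_\mu(\bx_{n+1}) \le g_\mu(\by \mid \bx_n)$. To apply their theorem,
one checks that the surrogate is jointly continuous and agrees with the
objective to first order. These checks rest on the continuity of $P_C$ and the
formula for the gradient of $\dist(\bx,C)^2$. A separate argument, as in Keys,
Zhou, and Lange \cite[Proposition 5]{KZL}, shows that
$\|\bx_{n+1}-\bx_n\| \to 0$. One finishes with Ostrowski's theorem
\cite{Ostrowski} that a bounded sequence in $\Real^p$ with vanishing steps has
a connected set of cluster points.

The third route starts from Mairal's result \cite[Proposition 2.1]{Mairal},
which gives $\nabla f_\mu(\bx_n) \to \bzero$ once the difference between
surrogate and objective is known to have a Lipschitz gradient. It too finishes
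with vanishing steps and Ostrowski's theorem.

The inequalities used below are not new. The upper bound in
(\ref{eq:sandwich}) is the Euclidean form of the four-point property of
Csisz\'ar and Tusn\'ady \cite{CT}. Inequality (\ref{eq:key}) is an instance of
\cite[Lemma 2.1]{Mairal}. Its convex case is the standard source of
convergence rates for proximal gradient algorithms \cite[Lemma 2.3]{BT},
including distance majorization \cite[Section 3]{KZL}. Drusvyatskiy, Ioffe,
and Lewis \cite{DIL} also deduce stationarity from bounds like
(\ref{eq:sandwich}), by way of vanishing steps and Ekeland's principle. Our
passage to the limit is modeled on \cite{RHL}. The idea that a sequence cannot
jump across a shell goes back to Ostrowski; see also \cite[Lemma 4.10]{MS} and
the capture theorem in \cite{Bertsekas}. What we add is the observation that
(\ref{eq:key}) yields the whole nonconvex result, so that the other
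preliminaries can be discarded.

\section{Convergence Analysis}
\label{sec:convergence}

Abbreviate $f = f_\mu$ and $g = g_\mu$, and put $b = m\mu/2$. The following
bound is all we need to know about projections.

\begin{proposition}
\label{prop:sandwich}
For all $\bx$ and $\by$,
\begin{equation}
\label{eq:sandwich}
f(\by) \;\le\; g(\by \mid \bx) \;\le\; f(\by) + b\|\by-\bx\|^2 .
\end{equation}
\end{proposition}

\begin{proof}
The left inequality holds because $P_{C_i}(\bx) \in C_i$. For the right, it
suffices to show
$\|\by - P_C(\bx)\|^2 \le \dist(\by,C)^2 + \|\by-\bx\|^2$ for each $C = C_i$.
Move the origin to $P_C(\bx)$, and let $\bq = P_C(\by)$. The segment from
$\bzero$ to $\bq$ lies in $C$, so its nearest point to $\bx$ is $\bzero$. Thus
$\bx^t\bq \le 0$, and
\[
\|\by-\bq\|^2 + \|\by-\bx\|^2 - \|\by\|^2
 \;=\; \|\by-\bq-\bx\|^2 - 2\bx^t\bq \;\ge\; 0 . \qedhere
\]
\end{proof}

The hypotheses of \cite{CZL} are that, for some $\kappa>0$,
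(a)~$\ell(\bx)$ is continuously differentiable and becomes convex on adding
$\frac{\kappa}{2}\|\bx\|^2$,
(b)~$f_\kappa(\bx)$ is coercive, meaning that it tends to $\infty$ with
$\|\bx\|$, and
(c)~$\mu > \kappa$.

By (\ref{eq:sandwich}), $f(\by)$ differs from the differentiable function
$\by \mapsto g(\by \mid \bx)$ by at most $b\|\by-\bx\|^2$. Hence $f$ is
differentiable at every $\bx$, with gradient
$\nabla \ell(\bx) + \mu \sum_i [\bx - P_{C_i}(\bx)]$. A stationary point is a
zero of this gradient. Since $g(\cdot \mid \bx) \ge f \ge f_\kappa$, the
surrogate and the objective are both coercive and attain their minima. In
particular, the iterates exist.

\begin{proposition}[Chi, Zhou, and Lange]
\label{prop:main}
Assume (a), (b), and (c). Then every cluster point of the sequence $\bx_n$ is
stationary for $f_\mu$. When $f_\mu$ has finitely many stationary points,
$\bx_n$ converges. When it has exactly one, that point is both the limit of
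$\bx_n$ and the global minimizer of $f_\mu$.
\end{proposition}

\begin{proof}
Put $a = b - \kappa/2 > 0$. The function
$\by \mapsto g(\by \mid \bx_n) - a\|\by - \bx_{n+1}\|^2$ is convex, being
$\ell(\by) + \frac{\kappa}{2}\|\by\|^2$ plus an affine function. Its gradient
vanishes at $\bx_{n+1}$, so its minimum value is $g(\bx_{n+1} \mid \bx_n)$.
Together with (\ref{eq:sandwich}), this gives
\begin{equation}
\label{eq:key}
f(\bx_{n+1}) + a\|\by - \bx_{n+1}\|^2 \;\le\; f(\by) + b\|\by - \bx_n\|^2
\qquad \text{for all } \by \text{ and } n.
\end{equation}

Taking $\by = \bx_n$ shows that $f(\bx_n)$ is nonincreasing. By coerciveness
the iterates are bounded, so they have cluster points. Let $\bz$ be any one of
them. Since $f$ is continuous, $f(\bz) \le f(\bx_{n+1})$ for all $n$.
Therefore
\begin{equation}
\label{eq:cluster}
f(\bz) + a\|\by - \bx_{n+1}\|^2 \;\le\; f(\by) + b\|\by - \bx_n\|^2
\qquad \text{for all } \by \text{ and } n.
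\end{equation}

Drop the second term on the left, and let $\bx_n \to \bz$ along a subsequence.
The result is $f(\bz) \le f(\by) + b\|\by - \bz\|^2$. The right side is thus
minimized at $\by = \bz$, and so $\nabla f(\bz) = \bzero$. This proves the
first claim.

Next take $\by = \bz$ in (\ref{eq:cluster}) to get
\begin{equation}
\label{eq:nojump}
\|\bx_{n+1} - \bz\| \;\le\; K \|\bx_n - \bz\|, \qquad K = \sqrt{b/a}.
\end{equation}
Suppose $\bx_n$ does not converge to its cluster point $\bz$. Then for every
small enough $r>0$, there are infinitely many $n$ with
$\|\bx_n - \bz\| < r \le \|\bx_{n+1} - \bz\|$. By (\ref{eq:nojump}), each such
$\bx_{n+1}$ lies in the compact shell $\{\bx : r \le \|\bx - \bz\| \le Kr\}$,
which therefore contains a cluster point, and hence a stationary point.
Letting $r \to 0$ produces infinitely many stationary points. This proves the
second claim.

Finally, $f$ has a global minimizer, and it is stationary. If there is only
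one stationary point, it must be both this minimizer and the limit of $\bx_n$.
\end{proof}

The proof shows slightly more than was stated: the iterates converge as soon
as one cluster point is isolated among the stationary points. Hypotheses (b)
and (c) enter only through the coerciveness of $f_\mu$ and the inequality
$m\mu > \kappa$. If the penalties carry positive weights summing to $1$, as
\cite{CZL} allows, then the same proof works with $b = \mu/2$. If $\ell(\bx)$
is convex, we may take $a = b$. Then $K = 1$, and (\ref{eq:nojump}) by itself
recovers the known fact \cite[Section 3]{KZL} that the iterates converge
however many stationary points there are.

\section{Discussion}

Simplicity is partly a matter of judgment, so Table~\ref{tab:compare} lists
what each route must establish or quote. The saving comes from eliminating the
surrogate before taking any limit. Inequality (\ref{eq:key}) contains no
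projection and no gradient, so their continuity never comes into question. The
same inequality supplies (\ref{eq:nojump}), so no separate study of step
lengths is needed. In place of the omitted items we use only the identity in
Proposition~\ref{prop:sandwich} and the shell argument following
(\ref{eq:nojump}).

\begin{table}[ht]
\caption{Facts used on the way to Proposition~\ref{prop:main}. The first three
columns are the routes described in Section~\ref{sec:mm}.}
\label{tab:compare}
\begin{center}
\small
\begin{tabular}{lcccc}
\hline
 & \cite{CZL} & Via \cite{RHL,KZL} & Via \cite{Mairal} & This note \\
\hline
Strong convexity of the surrogate        & yes & yes & yes & yes \\
Gradient of $\dist(\bx,C)^2$ as an input & yes & yes & yes & no \\
Continuity of projections                & yes & yes & yes & no \\
Continuity of $\nabla\ell$               & yes & no  & yes & no \\
Continuity of the algorithm map          & yes & no  & no  & no \\
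$\|\bx_{n+1}-\bx_n\| \to 0$              & yes & yes & yes & no \\
Theorem quoted for convergence & Meyer & Ostrowski & Ostrowski & none \\
\hline
\end{tabular}
\end{center}
\end{table}

Because the proof makes so little use of derivatives, it survives without
them. Let $\ell : \Real^p \to \Real \cup \{\infty\}$ be lower semicontinuous
and finite somewhere. Keep hypotheses (a) through (c) except for
differentiability, and call $\bz$ stationary if $f(\bz)$ is finite and
$f(\by) \ge f(\bz) - o(\|\by-\bz\|)$ as $\by \to \bz$. Lower semicontinuity
suffices for the existence of minimizers and for the bound
$f(\bz) \le f(\bx_{n+1})$. The convex function
$h(\by) = g(\by \mid \bx_n) - a\|\by-\bx_{n+1}\|^2$ is still minimized at
$\bx_{n+1}$, as one sees by letting $s \downarrow 0$ in
\[
h(\by) - h(\bx_{n+1})
 \;\ge\; \frac{h[\bx_{n+1} + s(\by-\bx_{n+1})] - h(\bx_{n+1})}{s}
 \;\ge\; -as\|\by-\bx_{n+1}\|^2 .
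\]
The rest of the proof is unchanged. This version covers the support vector
machine algorithm of \cite{CZL}, which enforces nonnegativity of the slack
variables exactly and so has an indicator function in its loss.

Like the original result, Proposition~\ref{prop:main} concerns exact MM steps
with a fixed penalty constant. It does not address quasi-Newton acceleration
or the schedule for increasing $\mu$.

\end{document}
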